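# The Worst Rounds vs Queries Trade-off for Noisy Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal and Saks showed that computing OR with $O(n)$ noisy queries takes $\Omega(\log^* n)$ rounds. We determine how far this bound can be raised by changing the function, for any fixed rate of independent noise. There is a (non-explicit) monotone function of $n$ bits whose $r$-round noisy query complexity is $\Theta(n\log(2n/r))$ for every $r\le n$. It can thus be computed with $O(n)$ queries, but only in $\Omega(n)$ rounds. This is the worst possible trade-off: a limit of $r\le n$ rounds costs any function at most a constant factor and $O(n\log(2n/r))$ extra queries. For each $r\le n/\log^9 n$ we also give an explicit function that needs $\Omega(n\log(n/r))$ queries in $r$ rounds and only $O(n)$ in $r+1$ rounds.

## 1 Introduction

With exact queries, every function of $n$ bits can be computed by $n$ queries in one round. Noise changes this. In the noisy decision tree model of Feige, Raghavan, Peleg and Upfal [8], each answer is flipped independently with probability $\varepsilon$. One round of $O(n\log n)$ queries still suffices, and for some functions adaptivity brings the cost down to $O(n)$. We ask how much adaptivity this saving can require.

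Throughout, $\varepsilon\in(0,1/2)$ is fixed and known to the algorithm. We write $Q_r(f)$ for the number of noisy queries that a randomized algorithm needs to compute $f$ in $r$ rounds, and $Q(f)=\min_r Q_r(f)$.

### 1.1 The Worst Trade-off

Feige et al. [8] computed OR with $O(n)$ noisy queries, and Newman [13] did so in $O(\log^* n)$ rounds. Goyal and Saks [9] proved that $\Omega(\log^* n)$ rounds are necessary, and asked about the trade-offs of general boolean functions.

Later work on rounds and noise has concentrated on selection and ranking [1, 4, 6]. The lower bounds known for general functions concern either one round [16] or unrestricted rounds [7, 10, 11]. As far as we know, $\Omega(\log^* n)$ has remained the largest published lower bound on the rounds needed to compute a boolean function with $O(n)$ noisy queries, among functions for which that many queries suffice. We raise it to $\Omega(n)$.

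**THEOREM 1.1.** *For all sufficiently large $n$ there is a monotone function $f_n:\{0,1\}^n\to\{0,1\}$ such that*
$$Q_r(f_n)=\Theta\big(n\log(2n/r)\big)\qquad\text{for all }1\le r\le n.$$
*In particular $Q(f_n)=O(n)$, but an algorithm making $Cn$ queries needs $2^{-O(C)}n$ rounds.*

For this function, $n^{0.99}$ rounds save only a constant factor over one round. The function is obtained by the probabilistic method. The next theorem shows that no function of linear noisy complexity does worse, at any value of $r$.

**THEOREM 1.2.** *For every total or partial boolean function $f$ of $n$ bits and every $1\le r\le n$,*
$$Q_r(f)=O\big(Q(f)+n\log(2n/r)\big).$$

The proof of theorem 1.2 uses the exact value of $\varepsilon$. Our lower bounds carry over to the adversarial noise models described in [9], since an adversary can imitate random noise.

The natural approach to theorem 1.1 is pointer chasing. But reading each pointer reliably costs a logarithmic number of queries, which allows only $O(n/\log n)$ steps. To take $\Omega(n)$ steps at constant cost each, an algorithm has to make wrong turns and recover from them. The input must contain enough redundancy for this, and the redundancy must not help a parallel algorithm to skip ahead.

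Our function follows a trail through a narrow table. The address at each step is a linear combination of all the values read so far, given by a linear *tree code* in the sense of Schulman [17]. Each cell also holds a one-bit tag, which must match a hash of the trail so far. A wrong turn usually meets a bad tag soon, and a backtracking algorithm exploits this.

For the lower bound we show that a parallel algorithm finds half of the trail with exponentially small probability. This probability is small enough to survive conditioning on all tags being right. Finally, we encode each cell as a block of bits, so that the lower bound for exact queries to cells gives one for noisy queries to bits.

### 1.2 The Value of One Round

For exact queries, pointer chasing separates $r$ rounds from $r+1$; see Canonne and Gur [5], who build on Nisan and Wigderson [14], and also [12]. These separations necessarily concern budgets too small to read the whole input. With noise, the entire loss allowed by theorem 1.2 can occur between two consecutive values of $r$.

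**THEOREM 1.3.** *For all sufficiently large $n$ and all $1\le r\le n/\log^9 n$ there is an explicit total function $f$ of $n$ bits with $Q_{r+1}(f)=O(n)$ and $Q_r(f)=\Theta(n\log(n/r))$.*

Here explicit means computable in polynomial time from $r$ and the input. It follows that over a polynomial range of rounds, every nonincreasing curve between $n\log n$ and $n$ is a trade-off, up to constant factors.

**COROLLARY 1.1.** *Fix $\gamma\in(0,1)$, let $n$ be sufficiently large, and let $n\log n\ge q_1\ge\dots\ge q_s\ge n$ with $s\le n^{1-\gamma}$. There is a total function $f$ of $n$ bits with $Q_r(f)=\Theta(q_r)$ for all $r\le s$. The constants depend only on $\varepsilon$ and $\gamma$.*

Section 2 defines the model and the trail function. Section 3 proves the lower bound for exact queries, and section 4 gives the backtracking algorithm. Section 5 combines them to prove theorem 1.1. Theorem 1.2 is proved in section 6, and theorem 1.3 and its corollary in section 7. Open problems are in section 8.

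## 2 Preliminaries

In each round an algorithm chooses a multiset of variables, depending on its coins and on the answers from earlier rounds. It then receives an independent noisy answer to each query. $Q_r(f)$ is the least worst case number of queries of an algorithm that uses at most $r$ rounds and errs with probability at most $1/3$ on every input.

Parallel repetition reduces the error without adding rounds. Together with truncation, this shows that counting expected queries, as in [9], changes $Q_r(f)$ by at most a constant factor.

We write $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$. Logarithms are to base 2 unless a base is shown. Implied constants may depend on $\varepsilon$. We use Hoeffding's inequality: for independent uniform signs $\sigma_i$,
$$\Pr\Big[\sum_i a_i\sigma_i\ge t\Big]\le\exp\Big(-t^2\big/\big(2\textstyle\sum_i a_i^2\big)\Big)\qquad(t\ge0).$$
The same bound holds for deviations from the mean when the signs are biased.

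Let $w\ge2^{14}$ be a power of 4, let $L\ge16$, and let $\mathbb F$ be the field with $w$ elements. A *table* $z$ has $wL$ *cells* $(t,a)$, where $t\in[L]$ is the *layer* and $a\in\mathbb F$. Each cell holds a *value* in $\mathbb F$ and a *tag* in $\{0,1\}$. An *exact query* returns the whole content of a cell.

The trail function has three parameters:

- coefficients $c_1,\dots,c_{L-1}\in\mathbb F$;
- a map $h:\bigcup_{t=1}^L\mathbb F^t\to\{0,1\}$;
- a map $\chi:\mathbb F^L\to\{0,1\}$.

For $t\in[L]$ define linear forms on $\mathbb F^L$ by
$$X_t(u)=u_t,\qquad A_t(u)=\sum_{j<t}c_{t-j}u_j .$$

**DEFINITION 2.1.** *The trail of a table $z$ is the vector $u\in\mathbb F^L$ defined recursively by letting $u_t$ be the value in cell $(t,A_t(u))$. These $L$ cells are the trail cells. The table is valid if, for every $t$, the tag in cell $(t,A_t(u))$ equals $h(u_1,\dots,u_t)$. The trail function is $G_{w,L}(z)=\chi(u)$ if $z$ is valid, and $0$ otherwise.*

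Being valid with a given trail prescribes the contents of $L$ cells. So a uniformly random table is valid with probability $w^L(2w)^{-L}=2^{-L}$.

## 3 The frontier lemma

We first choose the coefficients. Read backwards in time, the condition below is the distance property of a linear tree code [15, 17]. The proof is the standard counting argument for a random convolutional code.

**LEMMA 3.1.** *There are $c_1,\dots,c_{L-1}$ with the following property. If $0\le T<T'\le L$ and*
$$\sum_{t=T+1}^{T'}\alpha_tA_t=\sum_{t=1}^L\beta_tX_t,\qquad\alpha_{T'}\ne0,$$
*then $(\alpha_t,\beta_t)\ne(0,0)$ for at least $(T'-T)/4$ indices $t\in[T+1,T']$.*

*Proof.* The coefficient of $X_j$ in $A_t$ depends only on $t-j$, so it suffices to treat $T=0$, $T'=\ell$. We may also assume $\alpha_\ell=1$. Then for $i\in[\ell-1]$,
$$\beta_{\ell-i}=c_i+\sum_{j=1}^{i-1}\alpha_{\ell-j}c_{i-j}.$$
Hence, for fixed $\alpha$ and uniformly random $c$, the vector $(\beta_1,\dots,\beta_{\ell-1})$ is uniform.

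A violation gives a set $J\subseteq[\ell-1]$ with $|J|+1<\ell/4$ such that $\alpha$ and $\beta$ vanish on $[\ell-1]\setminus J$. For a given $J$, a union bound over $\alpha$ shows that this has probability at most $w^{|J|}w^{-(\ell-1-|J|)}\le w^{-\ell/2}$. The total is at most $\sum_{\ell\ge1}2^\ell w^{-\ell/2}<1$. ∎

Fix such coefficients, and put $\kappa=2^{-46}$.

**LEMMA 3.2.** *(Frontier lemma) Consider a deterministic algorithm making at most $\kappa wL$ exact queries in $r\le L/16$ rounds. On a uniformly random table, it queries more than $L/2$ trail cells with probability at most $4^{-L}$.*

*Proof.* Assume that no cell is queried twice. Generate the table $z$ as follows. Choose $u\in\mathbb F^L$ and a table $z'$ uniformly and independently, and overwrite the value in each cell $(t,A_t(u))$ of $z'$ by $u_t$. The result has trail $u$. It is uniform, since every table arises from exactly $w^L$ pairs $(u,z')$.

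We follow the execution while maintaining a *frontier* $T$, initially $0$, and a set $K\subseteq[L]$, initially empty. Let
$$V(T,K)=\operatorname{span}\{X_t,A_t:\ t\in[T]\cup K\}.$$
Number the queries round by round, using a fixed order within each round, and consider them one at a time. A query $(t,a)$ is *lucky* if $a=A_t(u)$ and $A_t\notin V(T,K)$. In that case we add $t$ to $K$ at once. The frontier moves only at the end of a round, when $T$ is replaced by the largest $T'\in[T,L]$ satisfying
$$T'-T\le4\big(|K\cap[T+1,T']|+1\big).\tag{1}$$

*Claim 1. After each move of the frontier, every trail cell queried so far lies in a layer belonging to $[T]\cup K$.*

Consider a round in which the trail cell of layer $t$ is queried. Take $T$ and $K$ just before the frontier moves, and suppose $t\notin[T]\cup K$. The query was not lucky, so $A_t\in V(T,K)$. For $j\le T$ the form $A_j$ is a combination of $X_1,\dots,X_T$. So there are coefficients $\alpha_j$ with
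$$A_t+\sum_{j\in K,\ j>T}\alpha_jA_j\ \in\ \operatorname{span}\{X_j: j\in[T]\cup K\}.$$
Let $T'\ge t$ be the largest index with a nonzero coefficient on the left. Every index counted in lemma 3.1 lies in $K\cup\{t\}$, so $T'$ satisfies (1). The frontier therefore moves at least to $t$. Since $[T]\cup K$ never shrinks, the claim follows.

*Claim 2. For every set $I$ of $k$ query numbers, the probability that the first $k$ lucky queries are exactly those numbered by $I$ is at most $w^{-k}$.*

Fix $z'$. We describe a tester who knows $z'$ and $I$, and learns about $u$ only by evaluating linear forms. The tester simulates the algorithm and keeps its own $T$ and $K$.

- At a query $(t,a)$ whose number is in $I$, it rejects if $A_t\in V(T,K)$. Otherwise it evaluates $A_t(u)$ and rejects unless the result is $a$. If this test is passed, it evaluates $X_t(u)$ and adds $t$ to $K$.
- At the end of a round it moves $T$ by rule (1) and evaluates $X_1(u),\dots,X_T(u)$. It now knows the layers $[T]\cup K$ of $z$, and answers the round's queries to these layers correctly. It answers the remaining queries from $z'$.
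- It accepts as soon as $k$ tests have been passed.

Suppose the first $k$ lucky queries of the real execution are numbered by $I$. By induction and claim 1, the tester reproduces that execution up to the $k$th lucky query, and so it accepts.

On the other hand, just before each test, the forms evaluated so far span $V(T,K)$. Conditioned on the tester's view, $u$ is uniform on the affine subspace determined by their values. A form outside $V(T,K)$ is uniformly distributed on this subspace. Each test is thus passed with conditional probability at most $1/w$, which proves the claim.

Now let $k=\lceil L/20\rceil$ and $q=\lfloor\kappa wL\rfloor$. By claim 2, the probability of $k$ or more lucky queries is at most
$$\binom qk w^{-k}\le(20e\kappa)^k\le2^{-40k}\le4^{-L}.$$
Otherwise $|K|<L/20$ at the end. Summing (1) over the rounds gives $T\le4|K|+4r$, because the intervals $[T+1,T']$ are disjoint. By claim 1, the number of trail cells queried is at most $5|K|+4r\le L/2$. ∎

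Next we choose $\chi$ so that half of the trail is not enough to predict it.

**LEMMA 3.3.** *For every $h$ there is a $\chi$ with the following property. Every algorithm as in lemma 3.2 computes $G_{w,L}$ on a uniformly random valid table with probability at most $1/2+2^{-L}$.*

*Proof.* Let $z$ be a uniformly random table, and let $\rho$ be an assignment to some of the cells. For $u\in\mathbb F^L$, put
$$\pi_\rho(u)=\Pr[z\text{ is valid and has trail }u\mid z\text{ extends }\rho]$$
if $\rho$ assigns at most $L/2$ of the cells $(t,A_t(u))$, and put $\pi_\rho(u)=0$ otherwise. Then $\pi_\rho(u)\le(2w)^{-L/2}$ and $\sum_u\pi_\rho(u)\le1$. Hence $\sum_u\pi_\rho(u)^2\le(2w)^{-L/2}$.

For uniformly random $\chi$, Hoeffding's inequality shows that
$$\Big|\sum_u(-1)^{\chi(u)}\pi_\rho(u)\Big|\le4^{-L}\tag{2}$$
fails with probability at most $2\exp(-\frac12(w/128)^{L/2})$. As $w\ge2^{14}$ and $L\ge16$, we have $(w/128)^{L/2}\ge w^{L/4}\ge4w^2L$. There are $(2w+1)^{wL}\le e^{w^2L}$ choices of $\rho$. So some $\chi$ satisfies (2) for all of them.

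Let $o(z)$ be the output of the algorithm, and consider
$$\mathbb E\big[\mathbf 1[z\text{ is valid}]\,(-1)^{o(z)+G_{w,L}(z)}\big].$$
Executions that query more than $L/2$ trail cells contribute at most $4^{-L}$, by lemma 3.2. The others contribute at most $4^{-L}$, by (2) applied to the assignment at each leaf of the algorithm. Dividing by $\Pr[z\text{ is valid}]=2^{-L}$, the correlation of $o$ with $G_{w,L}$ on valid tables is at most $2\cdot2^{-L}$. ∎

## 4 The backtracking algorithm

Backtracking is a classical remedy for noise, used in noisy binary search [8] and in interactive coding [17]. We need a version that works even if some wrong turns go undetected for a long time.

Consider a decision tree whose variables range over a finite set, with no variable repeated on a path. Given an input $z$, an edge is *wrong* if its label differs from the value of its variable in $z$. Let $d_z(v)$ be the number of wrong edges on the path from the root to the node $v$.

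**LEMMA 4.1.** *Let $0<\lambda\le1$, and suppose that $\sum_v\lambda^{d_z(v)}\le W$ for every $z$, where the sum is over all nodes. Suppose that variables can be read repeatedly, that all readings are independent, and that each is wrong with probability at most $p=\lambda^2/64$. Then the leaf reached by $z$ can be found with probability at least $9/10$ using at most $160W$ readings.*

*Proof.* The *estimate* of a variable is the most frequent of its readings so far, with ties broken arbitrarily. Choose $J$ with $40W<2^J\le80W$, and repeat the following steps.

1. Walk from the root to a leaf according to the estimates. A variable that has never been read is read once when it is met.
2. Suppose this is the $j$th arrival at that leaf. If $j=J$, output it and halt. Otherwise read each of the last $2^j$ variables on its path once more (all of them, if there are fewer).

No leaf is reached more than $J$ times, so the algorithm halts.

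Fix $z$, and draw an infinite sequence of readings for each variable $e$ in advance. Let $D_e$ be the largest $j\ge1$ such that at least half of the first $j$ readings of $e$ are wrong, or $0$ if there is none. If the estimate of $e$ is wrong after $j$ readings, then $D_e\ge j$. Put $Z_e=2^{D_e}\mathbf 1[D_e\ge1]$. The $Z_e$ are independent, and
$$\mathbb E Z_e\le\sum_{j\ge1}2^j\cdot2^jp^{j/2}=\sum_{j\ge1}(\lambda/2)^j\le\lambda .$$

Let $Z(v)$ be the product of $Z_e$ over the variables of the wrong edges above $v$. Then $\mathbb EZ(v)\le\lambda^{d_z(v)}$. If $v$ is ever visited, every factor of $Z(v)$ is at least 1. So the number $Y$ of distinct nodes visited satisfies $\mathbb EY\le W$.

Let $v$ be an incorrect leaf. Let $e$ be the variable of the last wrong edge on its path, and let $\ell(v)$ be the number of nodes of the path below that edge. All these nodes have the same $d_z$ as $v$, and following $z$ from any of them leads to $v$. The sets of nodes for different leaves are therefore disjoint, and
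$$\sum_{v\text{ incorrect leaf}}\ell(v)\lambda^{d_z(v)}\le W.\tag{3}$$

Suppose $v$ is reached $H(v)\ge1$ times. Let $j_0\ge1$ be least with $2^{j_0}\ge\ell(v)$, so that $2^{j_0-1}\le\ell(v)$. The variable $e$ is read again after each of the arrivals $j_0,\dots,H(v)-1$, and its estimate is wrong at the last arrival. Hence $D_e\ge H(v)-j_0+1$, which gives $2^{H(v)}\le\ell(v)Z(v)$. Let $S$ be the sum of $2^{H(v)}$ over the incorrect leaves that are reached. By (3), $\mathbb ES\le W$.

With probability at least $19/20$ we have $S+Y\le40W$. In that case no incorrect leaf is reached $J$ times, so the output is correct. Step 1 uses at most $Y$ readings. Step 2 uses at most $2S$ at incorrect leaves and at most $2^J$ at the correct one. The total is at most $160W$, so we may cut the algorithm off there. ∎

For example, the usual decision tree for the OR of $n$ bits has $2n+1$ nodes. Taking $\lambda=1$ recovers the $O(n)$ bound of [8].

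The *natural tree* for $G_{w,L}$ reads the trail cells in order, and stops at the first bad tag or after layer $L$. Call a node *live* if all tags on its path agree with $h$. The internal nodes are the live nodes of depth less than $L$. They correspond to the strings $u\in\mathbb F^t$ with $0\le t<L$, and each has $2w$ children.

**LEMMA 4.2.** *There is an $h$ for which the natural tree satisfies $\sum_v(2w^3)^{-d_z(v)}\le4L$ for every table $z$.*

*Proof.* Choose $h$ uniformly at random and fix $z$. Let $S_k$ be the set of nodes with $d_z(v)=k$, and let $M_k=2Lw^{3k}$. Clearly $|S_0|\le L+1\le M_0$.

To *expose* an internal node $u$ is to reveal $h(uy)$ for all $y\in\mathbb F$. This determines which of its children are live. We expose the internal nodes of $S_0$, then those of $S_1$, and so on, from the top down within each set.

Suppose that $S_k$ has been dealt with and $|S_k|\le M_k$. Put $B=w^2M_k$. The set $S_{k+1}$ consists of at most $2w|S_k|\le B$ paths. Each starts just below a wrong edge out of $S_k$ and follows $z$ to a leaf. Whenever we expose a node on such a path, the next node fails to be live with conditional probability $1/2$, and this ends the path.

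So more than $8B$ exposures are needed only if $8B$ fair coin tosses give fewer than $B$ heads. This has probability at most $e^{-2B}$. Otherwise $|S_{k+1}|\le9B\le M_{k+1}$.

There are $(2w)^{wL}\le e^{w^2L}$ tables, and $e^{w^2L}\sum_{k\ge0}e^{-2w^2M_k}<1$. Hence some $h$ gives $|S_k|\le M_k$ for all $z$ and $k$. For this $h$ the sum in the lemma is at most $\sum_k2L\cdot2^{-k}=4L$. ∎

From now on, $G_{w,L}$ is defined with this $h$ and with the $\chi$ given for it by lemma 3.3.

## 5 Proof of the main theorem

We first encode cells as bits. Let $b\ge64$ be a power of 4 and let $m\le b^{1/3}$. We use the powering construction of Alon, Goldreich, Håstad and Peralta [2].

Index the bits of $x\in\{0,1\}^b$ by pairs $(s,t)$ of elements of the field of size $\sqrt b$. Let $\langle\cdot,\cdot\rangle$ be the inner product modulo 2 in a fixed basis of this field. Define a linear map $\operatorname{val}:\{0,1\}^b\to\{0,1\}^m$ by
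$$\operatorname{val}(x)_i=\bigoplus_{s,t}\langle s^{i-1},t\rangle\,x_{s,t}\qquad(i\in[m]).$$
A nonzero polynomial of degree less than $m$ has fewer than $\sqrt b/2$ roots. So for each nonzero $\xi\in\{0,1\}^m$, the bit $\xi\cdot\operatorname{val}(x)$ is the parity of a set $B_\xi$ of at least $b/4$ bits of $x$. In particular, $\operatorname{val}$ is onto.

If $g$ is a boolean function of $M$ cells of $m$ bits each, define a function of $M$ blocks of $b$ bits by
$$\hat g(x^1,\dots,x^M)=g(\operatorname{val}(x^1),\dots,\operatorname{val}(x^M)).$$

The next lemma extends the lower bound for PARITY [8]. Its proof is an exact simulation, in the spirit of Ben-David and Blais [3]. Canonne and Gur [5] also use codes to transfer round lower bounds between models.

**LEMMA 5.1.** *For each $\alpha\in(0,1]$ there is a $b_0$ such that the following holds for $b\ge b_0$. Suppose that under some input distribution, every deterministic $r$-round algorithm making at most $\alpha M$ exact queries computes $g$ with probability less than $7/12$. Then*
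$$Q_r(\hat g)>\frac{\alpha}{32}\,Mb\log_{1/\varepsilon}b .$$

*Proof.* Put $\tau=\frac b{16}\log_{1/\varepsilon}b$ and $\theta=2^me^{-\sqrt b/8}$. Since $m\le b^{1/3}$, we can choose $b_0$ so that $\theta\le\alpha/24$.

A *history* $\omega$ of a block is a sequence of queried positions together with their answers. Let $P(\omega)$ be the probability of getting these answers to these queries when the block $x$ is uniform. Let $P_y(\omega)$ be the same probability when $x$ is uniform subject to $\operatorname{val}(x)=y$.

For uniform $x$, the bits remain independent given $\omega$. Let $\mu_i=\mathbb E[(-1)^{x_i}\mid\omega]$. Expanding the indicator of $\operatorname{val}(x)=y$ in characters gives
$$P_y(\omega)=P(\omega)\Big(1+\sum_{\xi\ne0}(-1)^{\xi\cdot y}\prod_{i\in B_\xi}\mu_i\Big).$$

If position $i$ is queried $k$ times, each value of $x_i$ has conditional probability at least $\varepsilon^k/2$, so $|\mu_i|\le1-\varepsilon^k$. If $\omega$ has length at most $\tau$, then at most $b/8$ positions are queried more than $\frac12\log_{1/\varepsilon}b$ times. Each product above then has at least $b/8$ factors of absolute value at most $1-b^{-1/2}$. It follows that, for such $\omega$,
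$$P'_y(\omega):=\frac{P_y(\omega)-(1-\theta)P(\omega)}{\theta}\ \ge\ 0 .$$

Like $P$ and $P_y$, the function $P'_y$ equals 1 on the empty history, and its values for the two answers to a further query add up to its current value. So ratios of consecutive values of $P'_y$ give a rule for answering up to $\lfloor\tau\rfloor$ queries at random.

Suppose an $r$-round noisy algorithm computes $\hat g$ with at most $\alpha M\tau/2$ queries. We simulate it using exact queries to an input $z$ of $g$. Mark each cell independently with probability $\theta$, and query all marked cells in the first round. For a cell with content $y$, answer the queries to its block as follows.

- Answer the first $\lfloor\tau\rfloor$ queries according to $P'_y$ if the cell is marked, and according to $P$ if it is not.
- Answer later queries according to $P_y$, conditioned on the history of the block. For this purpose, query the cell in the round in which the number of queries to its block first exceeds $\tau$.

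The queries of a round are known before any of them is answered, so the simulation takes $r$ rounds.

Fix the coins of the algorithm and a complete transcript. Let $\omega$ be the history of a block in it, and let $\omega'$ be $\omega$ truncated to at most $\lfloor\tau\rfloor$ queries. This block contributes to the probability of the transcript the factor
$$\big((1-\theta)P(\omega')+\theta P'_y(\omega')\big)\frac{P_y(\omega)}{P_y(\omega')}=P_y(\omega).$$
The transcript is therefore distributed as on a uniformly random encoding of $z$. In particular, the output is $g(z)$ with probability at least $2/3$.

At most $\alpha M/2$ blocks receive more than $\tau$ queries. We give up if more than $\alpha M/2$ cells are marked, which has probability at most $2\theta/\alpha\le1/12$. The resulting algorithm makes at most $\alpha M$ exact queries and is correct with probability at least $7/12$ on every input. Fixing its coins contradicts the hypothesis. ∎

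Apply the encoding to $G_{w,L}$ with $m=1+\log w$ and $b=w$. This gives a function $\hat G_{w,L}$ of $w^2L$ bits. By lemmas 3.3 and 5.1, there is an absolute constant $w_0\ge2^{14}$, a power of 4, such that
$$Q_r(\hat G_{w,L})>\frac\kappa{32}\,w^2L\log_{1/\varepsilon}w\qquad\text{for }w\ge w_0,\ r\le L/16.\tag{4}$$

A cell can be read with error probability at most $1/(256w^6)$ by querying each bit of its block $O(\log w)$ times. So by lemmas 4.1 and 4.2, $\hat G_{w,L}$ can be computed with error at most $1/10$ using
$$O(Lw\log w)=O(w^2L)\tag{5}$$
noisy queries, with a constant independent of $w$ and $L$.

*Proof of theorem 1.1.* Let $N=\lfloor n/2\rfloor$. We first define a function $g$ of $N$ bits that contains all the widths. Its first $\lceil\log n\rceil$ bits specify an integer $i$. Let $n'\ge n/3$ be the number of remaining bits, and put $w=4^i$ and $L=\lfloor n'/w^2\rfloor$. If $w\ge w_0$ and $L\ge16$, then $g$ applies $\hat G_{w,L}$ to the first $w^2L$ remaining bits. Otherwise $g=0$.

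We make $g$ monotone by the standard device of doubling the variables. For $x,y\in\{0,1\}^N$ let
$$f_n(x,y)=\begin{cases}1&\text{if }x_j=y_j=1\text{ for some }j,\\ g(x)&\text{if }x_j\ne y_j\text{ for all }j,\\ 0&\text{otherwise.}\end{cases}$$
If $n$ is odd, one variable is ignored. Raising a bit in an input of either of the first two kinds gives an input of the first kind. Hence $f_n$ is monotone.

**Upper bound.** Deciding which case holds amounts to computing two ORs of $N$ conditions, each depending on two bits. A condition can be read with error at most $1/64$ using $O(1)$ queries. So lemma 4.1 computes each OR with $O(n)$ queries and error at most $1/10$.

We read $i$ with error at most $1/100$ using $O(\log^2n)$ queries, and then use (5). The total error is below $1/3$, so $Q(f_n)=O(n)$. Theorem 1.2, proved in the next section, now gives $Q_r(f_n)=O(n\log(2n/r))$.

**Lower bound.** Taking $y$ to be the complement of $x$ shows that $Q_r(f_n)\ge Q_r(g)$.

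Suppose $16w_0^2r\le n'$, and let $w$ be the largest power of 4 with $16w^2r\le n'$. Then $w\ge w_0$, $L\ge16r$ and $w^2L\ge n/6$. By maximality, $2n/r<1536w^2\le w^3$. Fix the first bits of $g$ to select this $w$. Then (4) gives
$$Q_r(f_n)>\frac{\kappa}{576}\,n\log_{1/\varepsilon}(2n/r).$$

For larger $r$ we have $\log(2n/r)=O(1)$, and a bound of $\Omega(n)$ suffices. Setting $x_1=y_1=0$ and $y_2=\dots=y_N=1$ turns $f_n$ into the OR of $N-1$ bits, which needs $\Omega(n)$ queries even without noise. ∎

## 6 Reducing the number of rounds

We run a sequential algorithm speculatively, using a rough guess of the input. Real noisy answers cannot be predicted even when the guess is right. We therefore replace them by answers with the same distribution, almost all of whose randomness comes from our own coins.

*Proof of theorem 1.2.* One round of $O(n\log n)$ queries always suffices, so assume that $n$ is large and $r>\sqrt n$. Let $\mathcal A$ be a sequential algorithm for $f$ with error at most $1/10$. Pad it so that it makes exactly $q\ge n$ queries, where $q=O(Q(f)+n)=O(n\log n)$. For a sufficiently large constant $C=C(\varepsilon)$ put
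$$k=\big\lceil C\big(q/n+\log(2n/r)\big)\big\rceil,\qquad\delta=e^{-(1-2\varepsilon)^2k/8}\le\varepsilon .$$
In the first round, query every $x_i$ $k$ times and let $y_i$ be the majority answer. By Hoeffding's inequality, $\Pr[y_i\ne x_i]\le\delta$.

**Simulating a query.** Fix an integer $\Delta\ge1$ with $(\varepsilon/(1-\varepsilon))^\Delta\le\varepsilon$. A *test* of $i$ queries $x_i$ once per round. It stops as soon as the answers equal to $y_i$ outnumber the others by $\Delta$. If this has not happened after $k$ queries, it stops and raises an *alarm*.

Let $\alpha$ and $\beta$ be the probabilities of an alarm when $y_i=x_i$ and when $y_i\ne x_i$, respectively. Hoeffding's inequality gives $\alpha\le\delta$, as we may assume $k\ge2\Delta/(1-2\varepsilon)$. The gambler's ruin formula gives $\beta\ge1-\varepsilon$. When $y_i=x_i$, the expected length of the test is at most $\Delta/(1-2\varepsilon)$.

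Define
$$p_0=\varepsilon-\alpha\,\frac{1-2\varepsilon}{\beta-\alpha},\qquad p_1=1-\varepsilon+(1-\beta)\,\frac{1-2\varepsilon}{\beta-\alpha}.$$
Both lie in $[0,1]$, because $\alpha\le\varepsilon$ and $1-\beta\le\varepsilon$. They satisfy
$$(1-\alpha)p_0+\alpha p_1=\varepsilon,\qquad(1-\beta)p_0+\beta p_1=1-\varepsilon .$$
The *simulated answer* is $y_i$, flipped with probability $p_0$ if there is no alarm and with probability $p_1$ if there is one. Whatever $y_i$ is, this answer differs from $x_i$ with probability exactly $\varepsilon$. The coin of bias $p_0$ can be tossed before the test.

**Speculation.** Fix the coins of $\mathcal A$, let $B=\lceil\delta^{-1/2}\rceil$, and proceed in phases of $k$ rounds. At the start of a phase, toss fresh coins of bias $p_0$. Use them to work out the next $B$ queries of $\mathcal A$ (or all remaining ones) on the assumption that there is no alarm. Run independent tests for these queries in parallel. Keep the simulated answers up to and including the first alarm, and discard the rest.

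Given $y$, the variable of a test and the decision to keep it depend only on earlier tests and their coins. So for every $y$, the kept answers are distributed as in a real execution of $\mathcal A$ on $x$. In particular this execution is independent of $y$. Its $j$th query therefore goes to a variable with $y_i\ne x_i$ with probability at most $\delta$.

It follows that the expected number of kept alarms is at most $2\delta q$. The kept tests make at most $q(\Delta/(1-2\varepsilon)+\delta k)=O(q)$ queries in expectation. Each kept alarm wastes at most $Bk$ queries, and $2\delta q\cdot Bk=O(q)$.

By Markov's inequality, with probability at least $8/10$ there are at most $20\delta q$ kept alarms and the tests make $O(q)$ queries. Abort if either bound would be exceeded. The error is then at most $3/10$, and the number of queries is $nk+O(q)=O(Q(f)+n\log(2n/r))$.

Every phase but the last either keeps $B$ answers or keeps an alarm. So the number of rounds is at most $1+k+21k\sqrt\delta\,q$. Since $k=O(\log n)$, we have $1+k\le r/2$. For $C$ large enough,
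$$21k\sqrt\delta\le e^{-k/C}\le\frac nq\cdot\frac r{2n}.$$
Hence at most $r$ rounds are used. ∎

## 7 Separating consecutive rounds

We use pointer chasing, as in [5, 14]. Each step consults many cells at once, so that an algorithm is unlikely to skip even one step by luck.

*Proof of theorem 1.3.* Let $k=\lceil\log n\rceil$, and let $R$ be the power of 2 with $(r+1)k\le R<2(r+1)k$. Put $m=k\log R$. We regard a string $s\in\{0,1\}^m$ as $k$ addresses $s_1,\dots,s_k\in[R]$.

The input of $g$ consists of $k$ arrays $z_1,\dots,z_k$, each with $R$ cells of $m$ bits. There are $M=kR$ cells in all. Let $s^1$ be the zero string, let
$$s^{i+1}=z_1(s^i_1)\oplus\dots\oplus z_k(s^i_k),$$
and let $g(z)$ be the first bit of $s^{r+2}$.

Let $b$ be the largest power of 4 with $Mb\le n$. Then $Mb>n/4$ and $b>n/(16rk^2)$. For large $n$, the assumption on $r$ gives $b\ge k^6\ge m^3$ and $b\ge\sqrt{n/r}$. We take $f=\hat g$, padded to $n$ variables.

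**Upper bound.** Let $C_i$ be the set of $k$ cells addressed by $s^i$. In round $i\le r+1$, query every bit in the blocks of $C_i$ $O(\log n)$ times and take majorities. This computes $f$ with $O((r+1)k^2b)=O(Mb)=O(n)$ queries. Theorem 1.2 then gives the upper bound on $Q_r(f)$.

**Lower bound.** Run a deterministic $r$-round algorithm making at most $M/4$ exact queries on a uniformly random $z$. At the end of round $i$, reveal the cells of $C_i$ to it as well. Then $s^i$ is known before round $i$.

Let $D_i$ be the set of cells seen by the end of round $i$, with $D_0=\emptyset$. This set is determined by the view before round $i$, and $|D_i|\le M/4+rk\le M/2$. Let $E_i$ be the event $C_i\not\subseteq D_{i-1}$. It is also determined by that view, and $E_1$ always holds.

Condition on a view before round $i\le r$ for which $E_i$ holds. Some cell of $C_i$ is unseen, so $s^{i+1}$ is uniform. The probability that $C_{i+1}\subseteq D_i$ is then the product, over the $k$ arrays, of the fraction of the array that lies in $D_i$. By the inequality of arithmetic and geometric means, this is at most $2^{-k}\le1/n$.

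Hence $E_{r+1}$ holds with probability at least $1-r/n$. When it does, $s^{r+2}$ is uniform given the final view. The algorithm is thus correct with probability at most $1/2+r/n<7/12$. Lemma 5.1 gives $Q_r(f)=\Omega(Mb\log b)=\Omega(n\log(n/r))$. ∎

*Proof of corollary 1.1.* For each $j\ge0$ with $2^jn\le q_1$, let $r_j$ be the largest $r\le s$ with $q_r\ge2^jn$. Put $n_j=\lfloor2^jn/(4\log n)\rfloor$, so that $\sum_jn_j\le n/2$. Let $g_j$ be the function of theorem 1.3 for $n_j$ and $r_j$. For $r\le r_j$ we have $Q_r(g_j)=\Theta(n_j\log n)=\Theta(2^jn)$. For $r>r_j$ we have $Q_r(g_j)=O(n_j)$.

Place the $g_j$ on disjoint variables. Let $f$ output the one named by $\lceil\log n\rceil$ further bits, or $0$ if none is named. Given $r$, selecting the largest $j$ with $2^jn\le q_r$ shows that $Q_r(f)=\Omega(q_r)$.

For the upper bound, read the selecting bits and compute all the $g_j$ in parallel, each with error at most $1/10$. Only the selected $g_j$ has to be correct. The cost is
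$$O\Big(\log^2n+\sum_{j:\,2^jn\le q_r}2^jn+\sum_jn_j\Big)=O(q_r).\qquad∎$$

## 8 Further Work

The function of theorem 1.1 depends on three random choices, namely $c$, $h$ and $\chi$. Theorem 1.3 gives explicit functions only up to $n/\log^9n$ rounds. Is there an explicit function for which $O(n)$ noisy queries suffice but require $\Omega(n)$ rounds?

We have not optimized the exponent 9. It would be interesting to find the largest $r$ at which a single extra round can still reduce a superlinear number of queries to a linear one.
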